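\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Pruning a Data Cone:\\ Cube-Root and Square-Root Thresholds for One-Pass Ray Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cone Collapse algorithm of Nguyen and Pimentel-Alarc\'on summarizes nonnegative data by appending outside points to a cone and pruning rays that are redundant up to a tolerance $\eps$. We ask how accurate such a summary can be. We consider all methods that read the data once and hold a subset of it. For data of bounded angular spread, in unrestricted dimension, we find two thresholds, each tight up to constant factors. If the held rays must be $\eps$-irredundant after every step, the best worst-case error is $\Theta(\eps^{1/3})$. If their number is instead compared with the size $k$ of the best selection that knows the data in advance, never deletes, and has error $\eps$ on every prefix, the threshold is $\Theta(\sqrt\eps)$. Above it, a simple online rule holds at most $k$ rays. At errors $\eps\le\delta\le\sqrt\eps/8$, every online method, even a randomized one, needs $k^{1+\Omega(\eps^3/\delta^5)}$ rays for arbitrarily large $k$. Both lower bounds use high-dimensional data. Cone Collapse itself can halt with an error independent of $\eps$, already in $\R^3$.
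\end{abstract}

\section{Introduction}

Many methods for nonnegative matrix factorization (NMF) begin by choosing a few data points whose cone contains the others. With exact membership tests the choice is canonical: the extreme rays generate the cone, none of them is redundant, and no smaller set suffices. In practice membership is tested up to a tolerance $\eps$. Accuracy, irredundancy and small size then become separate goals, and they can conflict.

Cone Collapse \cite{NP} pursues them with a natural loop. It goes through the data, appends the points that lie outside the current cone, and after each insertion removes the rays that are within $\eps$ of the cone of the others. The analysis in \cite{NP} concludes that the minimal generating cone is recovered. It treats each removal as leaving the cone unchanged, and approximate data are left to future work.

A removal can, however, lose $\eps$, and the rays that justified it may be removed later. One might hope to repair this with different thresholds, a better order of deletions, or more stored rays. We determine how much such repairs can achieve.

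\paragraph{Our approach.}
We study \emph{scans}: procedures that read one point at a time and hold a subset of the points read. Their computation is unrestricted. Our hard data come in layers $\eps$ apart, and each point lies just above an average of points in the layer below. When the layers arrive from the top, pruning forces the scan to descend with them. When they arrive from the bottom, the scan cannot tell which points will support the next layer. Our upper bounds rest on the fact that averaging well-separated points decreases the norm, which can happen only a limited number of times.

\paragraph{Contributions.}
Suppose that $\eps$ is small. In the first three items, all data lie within $60^\circ$ of a known axis and the dimension is unrestricted.
\begin{itemize}
\item We prove a \textbf{cube-root threshold for irredundancy}. A scan that is $\eps$-irredundant after every step can guarantee error $6\eps^{1/3}$. None can guarantee $\eps^{1/3}/24$, even if it knows the data in advance (Theorem~\ref{thm:cube}).
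\item We find the \textbf{order of the error of threshold rules}. Appending at threshold $\delta\le1/2$ and pruning at threshold $\eps$ has worst-case error $\Theta(\min\{1,\delta+\eps/\delta^2\})$ after any number of passes. Repeated passes always stabilize if $\delta\ge4\eps^{1/3}$, and can cycle forever if $\delta\le\eps^{1/3}/24$.
\item We prove a \textbf{square-root threshold for memory}. Let $k$ be the size of the best non-deleting scan of error $\eps$. An online scan attains error $30\sqrt\eps$ with at most $k$ rays. At error $\sqrt\eps/8$, no bound of the form $g(\eps)\,k$ is possible. At error $r\eps$, for fixed $r\ge512$, the optimal bound for large $k$ is $k^{\Theta(1/\eps^2)}$ (Theorem~\ref{thm:square}).
\item We give a \textbf{three-dimensional example} on which Cone Collapse, with its published parameters $\eta=0.25$ and $\eps=10^{-8}$, halts with a data point at relative distance more than $0.02$ from its output (Proposition~\ref{prop:example}).
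\end{itemize}

\paragraph{Organization.}
Earlier results are discussed in Section~\ref{sec:related}. Section~\ref{sec:method} contains the model, two algorithms and two hard data sets, and Section~\ref{sec:theory} proves the thresholds. Section~\ref{sec:example} returns to Cone Collapse, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}\label{sec:related}

\paragraph{Extreme rays and robust generators.}
Exact extreme points can be found by output-sensitive methods \cite{Clarkson}. For noisy NMF, it is common to assume that each generator is far from the hull of the others \cite{AGKM}. In the plane, Li and Milenkovic \cite{LM} and Guibas, Salesin and Stolfi \cite{GSS} construct such robust generators for any point set, with error proportional to the robustness. Their algorithms have access to all the data. We require robustness throughout the computation, as the pruning loop of \cite{NP} does. We know of no earlier bounds for that problem.

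\paragraph{Sparse approximate hulls.}
Suppose that $k$ points generate a set in the unit ball up to error $\eps$. Blum, Har-Peled and Raichel \cite{BHR} show that repeatedly adding the farthest point gives error $O(\eps^{1/3})$ with $O(k/\eps^{2/3})$ points. This takes a pass over the data for each point added. Van Buskirk, Raichel and Ruozzi \cite{VRR} transfer the result to cones of bounded angle by slicing with a hyperplane. We use that slicing, and we borrow from \cite{BHR} the idea of charging an insertion to a point of the optimal solution.

\paragraph{Hulls of data streams.}
The closest work is that of Blum, Braverman, Kumar, Lang and Yang \cite{BBKLY}, whose model of stored subsets we adopt. Let $\mathrm{OPT}$ be the size of the smallest $\eps$-hull of the points read so far. They prove that in dimension $d\ge3$, for every constant $r$ and function $f$, no streaming algorithm maintains an $r\eps$-hull with $f(\mathrm{OPT},d)$ points. Their algorithms are either planar or accurate only in most directions.

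That lower bound does not address memory that depends on $\eps$, or errors such as $\eps^{0.9}$. Theorem~\ref{thm:square}(b) covers both, at the cost of high dimension. Its instances lie in a bounded part of a hyperplane and have $\mathrm{OPT}\le k$ on every prefix, so it applies to convex hulls too. Our upper bound uses a benchmark that can exceed $\mathrm{OPT}$.

\paragraph{Classical tools.}
We use Maurey's sampling argument \cite{Maurey} and Reed--Solomon codes. Dyadic trees of midpoints, and the use of the squared norm to bound their depth, come from the geometry of Banach spaces \cite{Pisier}.

\section{Method}\label{sec:method}

\subsection{Scans}

The data are a sequence $X=(x_1,\dots,x_m)$ of nonzero vectors in $\R^n_+$. As in \cite{NP}, accuracy is measured by the relative residual
\[
\res(x,U):=\dist(x,\cone U)/\|x\|,\qquad \cone\emptyset:=\{0\}.
\]
We bound it from below by separation. For a nonzero linear functional $f$,
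\begin{equation}\label{eq:sep}
f\le0\text{ on }U\quad\Longrightarrow\quad \res(x,U)\ge\frac{f(x)}{\|f\|\,\|x\|}.
\end{equation}
A ray $u\in U$ is \emph{$\eps$-redundant} if $\res(u,U\setminus\{u\})\le\eps$. The data are \emph{$\kappa$-narrow} if some unit vector $a$, the axis, satisfies $\ip{a}{x_t}\ge\kappa\|x_t\|$ for all $t$. Nonnegative data are always $n^{-1/2}$-narrow.

A \emph{scan} is a sequence of sets with
\[
U_0=\emptyset,\qquad U_t\subseteq U_{t-1}\cup\{x_t\}.
\]
Its \emph{error} is $\max_{i\le t\le m}\res(x_i,U_t)$ and its \emph{memory} is $\max_t|U_t|$. It is \emph{$\eps$-irredundant} if no $U_t$ contains an $\eps$-redundant ray. It is \emph{online} if $U_t$ depends only on $x_1,\dots,x_t$ and on random coins.

Our benchmark for memory is the best scan that knows $X$, never deletes, and has error at most $\eps$:
\[
k_\eps(X):=\min\Big\{|Q|:\ Q\subseteq[m],\ \ \res\big(x_t,\{x_i:i\in Q,\ i\le t\}\big)\le\eps\ \text{ for all }t\Big\}.
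\]

\subsection{Two algorithms}

\paragraph{Intuition.}
Algorithm~\ref{alg:two} is the append-and-prune loop of Cone Collapse with two changes. Residuals are computed against the current cone, and the threshold for appending may exceed the threshold for pruning. The larger threshold keeps the held rays apart, which limits chains of deletions.

Algorithm~\ref{alg:curved} never deletes. Its threshold is a concave function of position. An average of widely spread points is therefore allowed more error than those points have on average, and it need not be appended.

\begin{algorithm}[ht]
\caption{Two-threshold scan}\label{alg:two}
\begin{algorithmic}[1]
\Require Data $X$, thresholds $\delta,\eps\in(0,1)$.
\State $U\gets\emptyset$
\For{$t=1,\dots,m$}
  \If{$\res(x_t,U)>\delta$} $U\gets U\cup\{x_t\}$ \EndIf
  \While{some $u\in U$ is $\eps$-redundant} remove any one such $u$ \EndWhile
\EndFor
\end{algorithmic}
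\end{algorithm}

\begin{algorithm}[ht]
\caption{Concave-threshold scan}\label{alg:curved}
\begin{algorithmic}[1]
\Require $\kappa$-narrow data $X$ with axis $a$, target error $\delta\in(0,1]$.
\State $U\gets\emptyset$, \quad $S\gets\emptyset$, \quad $\theta\gets\kappa\delta/2$
\For{$t=1,\dots,m$}
  \State $y_t\gets\kappa x_t/\ip{a}{x_t}$ \Comment{$\kappa\le\|y_t\|\le1$}
  \If{$\dist(y_t,\conv S)>\theta\,(2-\|y_t\|^2)$} \Comment{$\dist(y,\emptyset)=\infty$}
    \State $S\gets S\cup\{y_t\}$, \quad $U\gets U\cup\{x_t\}$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Discussion:}
\begin{itemize}
\item Both algorithms are online, and each test is a convex least-squares problem.
\item Running several \emph{passes} means running on $X$ repeated several times, without resetting $U$.
\item Cone Collapse also holds auxiliary rays, obtained by tilting the coordinate axes. Scans hold only data rays. Section~\ref{sec:example} treats the original algorithm, including the tilt.
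\end{itemize}

\subsection{Two hard data sets}\label{sec:data}

In both data sets a point is a triple $(c,w,h)$. The first coordinate $c$ equals $1$, the middle part $w$ is a nonnegative vector, and the last coordinate $h$ is the \emph{height}. We also write $c$ and $h$ for the coordinate functionals. The axis is the first coordinate vector.

\paragraph{Tree data.}
Given $\gamma$, let $L=\lfloor1/(4\gamma^2)\rfloor$. The middle part has a coordinate for each nonempty binary string of length at most $L$. For a string $\ell$ of length $L$, let $w_\ell$ equal $\gamma$ on the $L$ nonempty prefixes of $\ell$ and $0$ elsewhere. For shorter strings, including the empty string $\varnothing$, let $w_\alpha=(w_{\alpha0}+w_{\alpha1})/2$. Define
\[
x_\alpha=\big(1,\ w_\varnothing+w_\alpha,\ (2L-|\alpha|)\eps\big),\qquad z_\ell=(1,\ 2w_\ell,\ 0).
\]
Write $V_j=\{x_\alpha:|\alpha|=j\}$ and $Z=\{z_\ell:|\ell|=L\}$. The data arrive in the order $Z,V_0,V_1,\dots,V_L$.

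\paragraph{Product data.}
Take an integer $L\ge1$, an even integer $s\ge2$ and a prime $p\ge s$. Let $\Sigma=\{0,\dots,s-1\}\times\mathbb F_p$. Let $\mathcal C$ be the family of graphs in $\Sigma$ of polynomials over $\mathbb F_p$ of degree at most $s/2$. It consists of $p^{s/2+1}$ sets of size $s$. Two distinct sets share at most $s/2$ symbols, and each symbol lies in exactly a $1/p$ fraction of the sets.

Fix subfamilies $\mathcal A_1,\dots,\mathcal A_L\subseteq\mathcal C$ of size $p$. For $0\le j\le L$, \emph{level $j$} consists of all points
\[
\big(1,\ L^{-1/2}(P_1,\dots,P_L),\ j\eps\big)
\]
in which the probability vector $P_b\in\R^\Sigma$ is
\[
\begin{cases}
\text{uniform on a member of }\mathcal A_b, & b<j,\\
\text{uniform on a member of }\mathcal C, & b=j,\\
\text{a point mass}, & b>j.
\end{cases}
\]
The levels arrive in the order $0,1,\dots,L$, each in lexicographic order. In particular, levels $0,\dots,j$ depend only on $\mathcal A_1,\dots,\mathcal A_{j-1}$.

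A \emph{target} is a tuple $A=(A_1,\dots,A_L)$ with $A_b\in\mathcal A_b$. Let $x_A$ be the point of level $L$ with $P_b$ uniform on $A_b$ for every $b$. A data point \emph{matches} $A$ if its level is at least $1$ and $P_b(A_b)>1/2$ for every $b$.

\section{Theoretical justification}\label{sec:theory}

We begin with four lemmas, one for each algorithm and one for each data set.

\begin{lemma}[separated rays drift slowly]\label{lem:drift}
Start with $U=\emptyset$. Repeatedly insert a vector from a $\kappa$-narrow data set or delete one $\eps$-redundant ray. Suppose that any two rays held at the same time make an angle whose sine exceeds $\delta$. Then, at every time, each nonzero $y$ in the cone of all vectors inserted so far satisfies
\[
\res(y,U)\le\frac{16\eps}{\kappa\delta^2}.
\]
\end{lemma}

\begin{lemma}[a concave threshold admits few points]\label{lem:curved}
Let $y_1,\dots,y_m$ lie in the unit ball. Let $Q\subseteq[m]$ be such that each $y_t$ is within $\xi>0$ of $\conv\{y_i:i\in Q,\ i\le t\}$, and let $32\xi\le\theta\le1/2$. Starting from $S=\emptyset$, insert $y_t$ exactly when $\dist(y_t,\conv S)>\theta(2-\|y_t\|^2)$. Then
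\[
|S|\le|Q|^s,\qquad s=\big\lceil(14\xi/\theta^2)^2\big\rceil.
\]
\end{lemma}

\begin{lemma}[margins of the tree data]\label{lem:tree}
Let $\eps\le10^{-3}$ and $\sqrt\eps\le\gamma\le\eps^{1/3}/3$. The tree data are $\frac12$-narrow, and:
\begin{enumerate}
\item[(i)] each $z\in Z$ has residual greater than $\gamma/8$ against the set of all other data points;
\item[(ii)] for $1\le j\le L$, each $x\in V_j$ has residual greater than $\gamma/8$ against $(Z\cup V_{j-1}\cup V_j)\setminus\{x\}$;
\item[(iii)] $\res(x_\varnothing,Z\cup V_L)>\eps/(10\gamma^2)>\gamma/8$;
\item[(iv)] $\res(x,V_j)\le\eps$ for $1\le j\le L$ and $x\in V_{j-1}$, and $V_L\subseteq\cone(Z\cup V_0)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[an unmatched target is far]\label{lem:product}
Suppose that $2sL^4\eps^2\le1$. The product data are $\frac12$-narrow and have $k_\eps\le2(sp)^L$. If a set $U$ of data points contains no point matching the target $A$, then $\res(x_A,U)\ge L\eps/3$.
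\end{lemma}

The lemmas are proved in the Appendix. They explain the two exponents. A bounded cone has room for about $\delta^{-2}$ successive averaging steps of length $\delta$, and each step can lose $\eps$. Balancing $\eps/\delta^2$ against $\delta$ gives $\eps^{1/3}$. In the product data the scan may combine points from many levels. The hypothesis of Lemma~\ref{lem:product} then allows only about $\eps^{-1/2}$ levels, which gives $\sqrt\eps$.

\begin{theorem}[cube-root threshold]\label{thm:cube}
Let $0<\eps\le10^{-3}$.
\begin{enumerate}
\item[(a)] On $\kappa$-narrow data, for any number of passes, Algorithm~\ref{alg:two} is $\eps$-irredundant and has error at most $\delta+16\eps/(\kappa\delta^2)$. If $\delta^3\ge16\eps/\kappa$, no point is appended twice, so $U$ eventually stops changing.
\item[(b)] There are $\frac12$-narrow data, with $m,n\le2^{O(\eps^{-2/3})}$, on which every $\eps$-irredundant scan, online or not, has error greater than $\eps^{1/3}/24$.
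\item[(c)] For each $0<\delta\le\eps^{1/3}/24$ there are $\frac12$-narrow data on which Algorithm~\ref{alg:two} never stabilizes, whatever the order of its removals. It ends every pass with a data point of residual greater than $\min\{1/10,\ \eps/(640\delta^2)\}$.
\end{enumerate}
\end{theorem}

For $\kappa=1/2$ and $\delta=4\eps^{1/3}$, part (a) gives error $6\eps^{1/3}$. For $\eps^{1/3}/24<\delta\le1/2$, two rays at an angle of sine $\delta$ make Algorithm~\ref{alg:two} err by $\delta$. Together with (a) and (c), this shows that its worst-case error on $\frac12$-narrow data is $\Theta(\min\{1,\delta+\eps/\delta^2\})$ for all $\delta\le1/2$.

\begin{proof}
\textbf{The upper bound.}
The inner loop ensures irredundancy. An appended point has residual greater than $\delta$ against each held ray, so Lemma~\ref{lem:drift} applies. Every point $x$ already read is within $\delta\|x\|$ of a vector $y$ in the cone of the appended points, with $\|y\|\le\|x\|$. Indeed, take $y=x$ if $x$ was appended, and otherwise take its projection on the cone held when it was read. Applying the lemma to $y$ gives the error bound. If $\delta^3\ge16\eps/\kappa$, the lemma also shows that an appended point has residual at most $\delta$ forever after. This proves (a).

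\medskip\noindent\textbf{Every irredundant scan descends the tree.}
Use the tree data with $\gamma=\eps^{1/3}/3$, and suppose that an $\eps$-irredundant scan has error at most $\gamma/8$. Let $H_j$ be the set it holds once $V_j$ has been read. We claim that $H_j\subseteq Z\cup V_j$.

This is clear for $j=0$. If it holds for $j-1$, then $H_j\subseteq Z\cup V_{j-1}\cup V_j$. Lemma~\ref{lem:tree}(ii) and the error bound force $V_j\subseteq H_j$. By (iv), any point of $V_{j-1}$ in $H_j$ would be $\eps$-redundant, and the claim follows.

For $j=L$, part (iii) now gives $\res(x_\varnothing,H_L)>\gamma/8$. This contradiction proves (b).

\medskip\noindent\textbf{The descent repeats in every pass.}
Use the tree data with $\gamma=\max\{8\delta,\sqrt\eps\}$, so that $\gamma/8\ge\max\{\delta,\eps\}$. Suppose that a pass starts with $U=\emptyset$ or $U=Z\cup V_L$.

By (i), each point of $Z$ is appended if absent and is never removed. By (iii), $x_\varnothing$ is then appended and survives the pruning that follows. By (iv), this pruning removes all of $V_L$, leaving $U=Z\cup V_0$.

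Now suppose that $U=Z\cup V_{j-1}$ when $V_j$ begins. By (ii), each point of $V_j$ is appended, and none is removed while $V_j$ is being read. By (iv), no point of $V_{j-1}$ remains at the end, so $U=Z\cup V_j$. Hence every pass goes through the same layers and ends with $U=Z\cup V_L$. Part (iii) gives the residual claimed in (c).
\end{proof}

\begin{theorem}[square-root threshold]\label{thm:square}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] Let $X$ be $\kappa$-narrow, with $\kappa$ and the axis known, and let $128\eps/\kappa^2\le\delta\le1$. Algorithm~\ref{alg:curved} has error at most $\delta$ and memory at most
\[
k_\eps(X)^s,\qquad s=\Big\lceil\Big(\frac{112\,\eps}{\kappa^3\delta^2}\Big)^2\Big\rceil.
\]
In particular, its memory is at most $k_\eps(X)$ if also $\delta^2\ge112\eps/\kappa^3$.
\item[(b)] Let $\eps\le\delta\le\sqrt\eps/8$. For arbitrarily large $k$ there is a distribution on $\frac12$-narrow data with a fixed axis and $k_\eps\le k$, in a dimension depending on $k,\eps,\delta$, with the following property. Every online scan, possibly randomized, whose memory is always at most
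\[
k^{\,1+10^{-5}\eps^3/\delta^5}
\]
ends, with probability at least $1/2$, with a data point of residual greater than $\delta$.
\end{enumerate}
\end{theorem}

For $\kappa=1/2$ and small $\eps$, part (a) gives memory $k_\eps(X)$ at error $30\sqrt\eps$. Since $k$ is unbounded in (b), no factor $g(\eps)$ suffices at error $\sqrt\eps/8$. For $\delta=r\eps$ with $r\ge512$ fixed, both exponents have order $\eps^{-2}$.

\begin{proof}
\textbf{Passing to a slice.}
Let $Q$ attain $k_\eps(X)$, and let $y_t$ be as in Algorithm~\ref{alg:curved}. For each $t$ write
\[
y_t=\sum_{i\in Q,\ i\le t}\lambda_iy_i+e,\qquad \lambda_i\ge0,\quad\|e\|\le\eps.
\]
All the $y_i$ have inner product $\kappa$ with $a$. Hence $\Lambda=\sum_i\lambda_i$ satisfies $|\Lambda-1|\le\eps/\kappa<1$. The convex combination $\bar y=\Lambda^{-1}\sum_i\lambda_iy_i$ therefore satisfies
\[
\|y_t-\bar y\|=\|e+(\Lambda-1)\bar y\|\le2\eps/\kappa.
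\]
Lemma~\ref{lem:curved}, with $\xi=2\eps/\kappa$ and $\theta=\kappa\delta/2$, gives the memory bound. Each point read stays within $2\theta$ of $\conv S$ and has norm at least $\kappa$, so its residual is at most $\delta$. This proves (a).

\medskip\noindent\textbf{Choosing the hard distribution.}
Put $L=\lceil4\delta/\eps\rceil\le5\delta/\eps$. Then $L^2\eps\le25/64$, so $1/(2L^4\eps^2)\ge2$. Let $s$ now be the largest even integer not exceeding $1/(2L^4\eps^2)$. Lemma~\ref{lem:product} applies, and
\begin{equation}\label{eq:exponent}
\frac{s}{3L}\ge\frac1{12L^5\eps^2}\ge10^{-5}\,\frac{\eps^3}{\delta^5}.
\end{equation}
Take a large prime $p$ and set $k=2(sp)^L$. Use the product data with $\mathcal A_1,\dots,\mathcal A_L$ independent and uniform among the $p$-element subfamilies of $\mathcal C$. For the analysis, also draw a uniform target $A$, independently of the coins of the scan.

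\medskip\noindent\textbf{Held points rarely match.}
Consider an online scan with memory at most $M$, and fix $1\le j\le L$. Condition on its coins and on $\mathcal A_1,\dots,\mathcal A_{j-1}$. This determines the set $H_j$ of level-$j$ points held when level $j$ ends.

Under this conditioning the $A_b$ are independent. They are uniform on $\mathcal A_b$ for $b<j$ and uniform on $\mathcal C$ for $b\ge j$. Distinct members of $\mathcal C$ share at most half of their symbols. So a point of $H_j$ matches $A$ exactly when its first $j$ blocks are uniform on $A_1,\dots,A_j$ and each later point mass lies in the corresponding $A_b$. This has probability
\[
p^{-(j-1)}\cdot p^{-(s/2+1)}\cdot p^{-(L-j)}=p^{-L-s/2}.
\]
A discarded point never returns, so every point of positive level in the final set belongs to some $H_j$. The final set therefore contains a match with probability at most $LMp^{-L-s/2}$.

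By \eqref{eq:exponent}, the memory assumed in (b) is at most $k^{1+s/(3L)}=C_{s,L}\,p^{L+s/3}$, where $C_{s,L}$ does not depend on $p$. The probability of a match is thus at most $L\,C_{s,L}\,p^{-s/6}$, which is at most $1/2$ for all large $p$. Without a match, Lemma~\ref{lem:product} shows that $x_A$ has residual at least $L\eps/3>\delta$.
\end{proof}

\begin{remark}[both goals at once]
Run Algorithm~\ref{alg:curved}, and after each insertion remove $\eps$-redundant rays from $U$ one at a time, leaving $S$ unchanged. Two points of $S$ lie in the unit ball, are more than $\theta$ apart, and span a line at distance at least $\kappa$ from the origin. The sine of their angle therefore exceeds $\kappa\theta$. By Lemma~\ref{lem:drift}, the error is at most $\delta+64\eps/(\kappa^5\delta^2)$. For fixed $\kappa$ and small $\eps$, the choice $\delta=\eps^{1/3}$ gives an $\eps$-irredundant online scan with error $O(\eps^{1/3})$ and $|U|\le|S|\le k_\eps(X)$.
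\end{remark}

\section{Example}\label{sec:example}

\paragraph{Protocol.}
We follow Algorithm~1 of \cite{NP} in exact arithmetic, with learning rate $\eta$ and tolerance $\eps$. It starts from the coordinate vectors $e_i$. In each iteration it does the following.
\begin{enumerate}
\item Each ray $u$ not collinear with a data point is replaced by the normalization of $(1-\eta)u+\eta\widehat\mu$, where $\widehat\mu$ is the normalized data mean.
\item The residuals of all data points are computed against these rays.
\item The points of residual greater than $\eps$ are appended in order. After each insertion, a sweep through the rays removes those that are $\eps$-redundant when tested.
\end{enumerate}
It halts when every ray is collinear with a data point.

\paragraph{Dataset.}
Let $0<\eta<1$, $0<\eps\le\eta/200$ and $L=\lfloor\eta/(8\eps)\rfloor$, so that $0.12\eta\le L\eps\le\eta/8$. Put
\[
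x_j^\pm=(1\pm j/L,\ 1\mp j/L,\ j\eps),\qquad g_i=(1-\eta)e_i+\tfrac{\eta}{\sqrt3}(1,1,1),
\]
and write $x_0=x_0^\pm$. The data are $x_0,x_1^+,x_1^-,\dots,x_L^+,x_L^-$, followed by positive multiples of $g_1,g_2,g_3$ that make the mean proportional to $(1,1,1)$. Such multiples exist because the $g_i$ form a basis whose sum is a positive multiple of $(1,1,1)$.

\begin{proposition}\label{prop:example}
On these $2L+4$ points of $\R^3_+$, Cone Collapse halts after one iteration. Its output $U$ satisfies $\res(x_0,U)>\eta/12$.
\end{proposition}

\begin{proof}
For $v\in\R^3$ let $\sigma=(v_1+v_2)/2$, $\tau=(v_1-v_2)/2$ and $h=v_3$. These functionals are orthogonal. Each $g_i$ satisfies $|\tau|\le\sigma$ and $h\ge\eta\sigma$. Each $x_j^\pm$ has $\sigma=1$ and norm in $[\sqrt2,\sqrt5]$.

No data point lies on a coordinate axis, so the tilt produces the rays $g_1,g_2,g_3$. By \eqref{eq:sep} with $f=\eta\sigma-h$, every $x_j^\pm$ has residual greater than $\eta/4>\eps$ against them. Hence exactly these points are appended, and $x_0$ survives the first sweep.

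For $j\ge1$ consider
\[
f_j^\pm=\pm\tau-\frac{j-1}{L}\,\sigma-\frac2\eta\big(h-(j-1)\eps\sigma\big).
\]
This functional is nonpositive on the $g_i$, on $x_{j-1}^+$ and $x_{j-1}^-$, and on $x_j^\mp$. Its value at $x_j^\pm$ is $1/L-2\eps/\eta\ge6\eps/\eta$. Its coefficient of $\sigma$ lies in $[-1,0]$, so its norm is at most $\sqrt5/\eta$. Thus $x_j^\pm$ has residual at least $6\eps/5$ against those points. On the other hand, $x_{j-1}^\pm+\eps e_3$ is a convex combination of $x_j^+$ and $x_j^-$.

It follows by induction that, after the $j$th pair has been processed, the rays are $x_j^+$, $x_j^-$ and some of the $g_i$. At the end all rays are collinear with data points, so the algorithm halts. The functional $L\eps\sigma-h$ is nonpositive on the output and has norm at most $1.004$. By \eqref{eq:sep},
\[
\res(x_0,U)\ge\frac{0.12\,\eta}{1.004\sqrt2}>\frac{\eta}{12}.\qedhere
\]
\end{proof}

\paragraph{Results.}
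With the values $\eta=0.25$ and $\eps=10^{-8}$ used in \cite{NP}, the example has about $6.25$ million points. The final residual exceeds $0.02$, which is two million times the tolerance. So the recovery statement of \cite{NP} does not hold for this algorithm up to any error that tends to zero with $\eps$ uniformly in the data.

\section{Conclusion}\label{sec:conclusion}

With a positive tolerance, keeping a data cone minimal during a scan costs a power of that tolerance. For data of bounded angular spread in unrestricted dimension, irredundancy at every step costs error $\Theta(\eps^{1/3})$. Matching the size of the best non-deleting selection online costs error $\Theta(\sqrt\eps)$. Simple threshold rules attain both rates.

Several questions remain. First, our general lower bounds use many points in high dimension, and better rates may hold in fixed dimension or for $m$ polynomial in $1/\eps$. Second, for $\eps\ll\delta\ll\sqrt\eps$ we only place the memory exponent between $1+\Omega(\eps^3/\delta^5)$ and $O(\eps^2/\delta^4)$. Third, we do not know whether the upper bound survives when $k_\eps$ is replaced by the largest value of $\mathrm{OPT}$ over prefixes. Finally, we have not optimized the dependence on $\kappa$, and our lower bounds do not cover methods that synthesize new rays.

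\begin{thebibliography}{10}
\bibitem{NP} M. Nguyen and D. Pimentel-Alarc\'on. Nonnegative matrix factorization through Cone Collapse. arXiv:2512.07879, 2025.
\bibitem{Clarkson} K. L. Clarkson. More output-sensitive geometric algorithms. In \emph{FOCS}, 1994.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization -- provably. In \emph{STOC}, 2012.
\bibitem{LM} Z. Li and V. Milenkovic. Constructing strongly convex hulls using exact or rounded arithmetic. \emph{Algorithmica}, 8, 1992.
\bibitem{GSS} L. Guibas, D. Salesin and J. Stolfi. Constructing strongly convex approximate hulls with inaccurate primitives. \emph{Algorithmica}, 9:534--560, 1993.
\bibitem{BHR} A. Blum, S. Har-Peled and B. Raichel. Sparse approximation via generating point sets. In \emph{SODA}, 2016. arXiv:1507.02574.
\bibitem{VRR} G. Van Buskirk, B. Raichel and N. Ruozzi. Sparse approximate conic hulls. In \emph{NIPS}, 2017.
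\bibitem{BBKLY} A. Blum, V. Braverman, A. Kumar, H. Lang and L. F. Yang. Approximate convex hull of data streams. In \emph{ICALP}, 2018. arXiv:1712.04564.
\bibitem{Maurey} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Pisier} G. Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20:326--350, 1975.
\end{thebibliography}

\appendix

\section{Proof for Lemma~\ref{lem:drift}}

Normalize the inserted vectors to unit length and put $\beta=16\eps/\delta^2$. Residuals never exceed $1$, so we may assume that $\beta\le\kappa$. In particular $\eps\le\delta/2$.

Fix a time and let $d(\cdot)=\dist(\cdot,\cone U)$ for the set $U$ held at that time. This function is subadditive and positively homogeneous. We claim that every vector $x$ inserted so far satisfies
\begin{equation}\label{eq:potential}
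d(x)\le\beta\big(\ip{a}{x}/\kappa-1\big).
\end{equation}
The right side is nonnegative, so this holds for $x\in U$. For the other vectors we use induction backwards through the deletions.

When $x$ is deleted, project it on the cone of the remaining rays $v$. This gives $x=\sum_v\lambda_vv+e$ with $\lambda_v\ge0$, $\|e\|\le\eps$ and $e\perp x-e$. Each $v$ is either in $U$ or deleted later, so it satisfies \eqref{eq:potential}. Since $\ip{x}{v}\le\sqrt{1-\delta^2}$ and $\ip{x}{x-e}=1-\|e\|^2$,
\[
\sum_v\lambda_v\ge\frac{1-\eps^2}{\sqrt{1-\delta^2}}\ge\Big(1-\frac{\delta^2}4\Big)\Big(1+\frac{\delta^2}2\Big)\ge1+\frac{\delta^2}8.
\]
Also $\sum_v\lambda_v\ip{a}{v}\le\ip{a}{x}+\eps$. Therefore
\[
d(x)\le\eps+\sum_v\lambda_vd(v)\le\beta\Big(\frac{\ip{a}{x}}\kappa-1\Big)+\eps+\frac{\beta\eps}\kappa-\frac{\beta\delta^2}8.
\]
As $\beta\eps/\kappa\le\eps$ and $\beta\delta^2/8=2\eps$, this proves \eqref{eq:potential}.

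For a nonnegative combination $y$ of inserted vectors, it follows that $d(y)\le\beta\ip{a}{y}/\kappa\le\beta\|y\|/\kappa$. \qed

\section{Proof for Lemma~\ref{lem:curved}}

Write $\varphi(y)=\theta(2-\|y\|^2)$. On the unit ball, $\varphi$ is concave and $1$-Lipschitz, with values in $[\theta,2\theta]$. Let $W$ be the set of averages of $s$ points $y_i$ with $i\in Q$, repetitions allowed. Then $|W|\le|Q|^s$. Call $w\in W$ \emph{settled} if
\[
\dist(w,\conv S)<\varphi(w)-4\xi.
\]
A settled point stays settled. It suffices to show that each insertion settles a new point of $W$.

Let $y=y_t$ be inserted, and let $K$ and $K'$ be $\conv S$ before and after the insertion. If $t\in Q$, then $y\in W$. It was not settled before, and it is settled now because $\theta>4\xi$. Assume from here on that $t\notin Q$. Then $t>1$, so $K\ne\emptyset$.

\paragraph{Finding an unsettled average near $y$.}
There is a random point $q$, supported on earlier points with indices in $Q$, whose mean $\bar y$ is within $\xi$ of $y$. Every earlier point $v$ satisfies $\dist(v,K)\le\varphi(v)$. The distance is convex and $\varphi$ is concave, so the same holds for every average $v$ of earlier points.

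Let $\nu$ be the unit vector pointing to $y$ from its projection on $K$, and put
\[
b(v)=\ip{\nu}{v}-\max_{u\in K}\ip{\nu}{u},\qquad G=\varphi-b.
\]
Then $b\le\dist(\cdot,K)$, with equality at $y$. So $G\ge0$ on averages of earlier points, while $G(y)<0$. Since $G$ is $2$-Lipschitz on the ball, $G(\bar y)<2\xi$.

Let $V=\E\|q-\bar y\|^2$. The function $G$ is an affine function minus $\theta\|\cdot\|^2$, so
\[
0\le\E\,G(q)=G(\bar y)-\theta V,\qquad\text{and hence}\qquad\theta V<2\xi.
\]
Let $w$ be the average of $s$ independent copies of $q$. Then $\E\|w-\bar y\|^2=V/s$, and
\[
\E\big[G(w)+s\theta\|w-\bar y\|^2\big]\le G(\bar y)+\theta V<4\xi.
\]
Both terms in the bracket are nonnegative. We can therefore fix an outcome $w\in W$ with
\begin{equation}\label{eq:w}
G(w)<4\xi,\qquad\|w-y\|\le\xi+2\sqrt{\xi/(s\theta)}.
\end{equation}
Write $F=\varphi(w)$. Since $\dist(w,K)\ge b(w)>F-4\xi$, the point $w$ is not settled before the insertion.

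\paragraph{The insertion settles it.}
Suppose instead that $\dist(w,K')\ge F-4\xi>0$. Let $\nu'$ be the unit vector pointing to $w$ from its projection on $K'$. Then
\begin{equation}\label{eq:normal}
\ip{\nu'}{w-u}\ge F-4\xi\qquad\text{for all }u\in K'.
\end{equation}
Let $u_0$ be the projection of $w$ on $K$, so that $\|w-u_0\|\le F$. We have $\ip{\nu}{w-u_0}\ge b(w)>F-4\xi$. Adding \eqref{eq:normal} for $u=u_0$ gives $\|\nu+\nu'\|\ge2(1-4\xi/F)$, and hence
\[
\|\nu-\nu'\|^2=4-\|\nu+\nu'\|^2\le32\xi/\theta\le1.
\]
Next, $\ip{\nu}{w-y}=b(w)-b(y)\le F-\varphi(y)\le F-\theta$. Subtract this from \eqref{eq:normal} for $u=y$, and use \eqref{eq:w} and $\sqrt s\ge14\xi/\theta^2$:
\[
\theta-4\xi\le\|\nu-\nu'\|\,\|w-y\|\le\xi+\frac{8\sqrt2\,\xi}{\theta\sqrt s}\le\xi+0.81\,\theta.
\]
Thus $0.19\,\theta\le5\xi$, which contradicts $\theta\ge32\xi$. \qed

\section{Proof for Lemma~\ref{lem:tree}}

Since $\gamma\le1/30$, we have $L\ge1/(5\gamma^2)\ge4$. The bounds on $\gamma$ give
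\[
2\gamma\le\frac{\eps}{5\gamma^2}\le L\eps\le\frac14.
\]
Each $w_\alpha$ is an average of vectors of norm $\gamma\sqrt L\le1/2$. So every data point has norm in $[1,3/2]$, and the data are $\frac12$-narrow.

For a nonempty string $\alpha$, let $\alpha'$ be $\alpha$ with its last bit flipped. Let $\chi_\alpha$ be the coordinate $\alpha$ of the middle part minus the coordinate $\alpha'$. The vector $w_\omega$ is the uniform average of the $w_\ell$ with $\ell$ extending $\omega$. Hence $\chi_\alpha(w_\omega)$ equals $\gamma$ if $\alpha$ is a prefix of $\omega$, equals $-\gamma$ if $\alpha'$ is a prefix of $\omega$, and is $0$ otherwise. In particular $\chi_\alpha(w_\varnothing)=0$. We now apply \eqref{eq:sep} three times.

\smallskip\noindent(i) The functional $\chi_\ell-\gamma c$ equals $\gamma$ at $z_\ell$, is nonpositive at all other data points, and has norm at most $2$. The residual is at least $\gamma/3$.

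\smallskip\noindent(ii) Let $|\alpha|=j$ and $\rho=2\gamma/(L\eps)\le1$, and put
\[
f=\chi_\alpha+\rho\big(h-(2L-j+1)\eps\,c\big).
\]
Both summands are nonpositive on $(V_{j-1}\cup V_j)\setminus\{x_\alpha\}$. On $Z$ we have $f\le2\gamma-\rho L\eps=0$. Moreover,
\[
f(x_\alpha)=\gamma-\rho\eps=\gamma(1-2/L)\ge\gamma/2,\qquad\|f\|^2\le2+1+16\gamma^2\le4.
\]
The residual is at least $\gamma/6$.

\smallskip\noindent(iii) The functional $h-L\eps\,c$ is nonpositive on $Z\cup V_L$, equals $L\eps$ at $x_\varnothing$, and has norm less than $4/3$. The residual exceeds $L\eps/2\ge\eps/(10\gamma^2)\ge\gamma$.

\smallskip\noindent(iv) This follows from $\|x_\alpha\|\ge1$ and the identities
\[
x_\alpha=\tfrac12(x_{\alpha0}+x_{\alpha1})+(0,0,\eps)\quad(|\alpha|<L),\qquad x_\ell=\tfrac12(x_\varnothing+z_\ell)\quad(|\ell|=L).
\]
\qed

\section{Proof for Lemma~\ref{lem:product}}

The hypothesis and $s\ge2$ give $L\eps\le1/2$. The middle part of a data point has norm at most $1$. So all data points have norm in $[1,3/2]$, and the data are $\frac12$-narrow.

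Let $Q_0$ be level $0$. For $1\le j<L$, let $Q_j$ consist of the points of level $j$ whose block $P_j$ is uniform on a member of $\mathcal A_j$. Take any point of level $j\ge1$ and write $P_j$ as an average of $s$ point masses. This expresses the point as $(0,0,\eps)$ plus an average of $s$ points of $Q_{j-1}$, all of which arrive earlier. Hence
\[
k_\eps\le\sum_{j=0}^{L-1}|Q_j|=\sum_{j=0}^{L-1}p^j(sp)^{L-j}\le2(sp)^L.
\]

Given a target $A$, consider
\[
f=h+2L\eps\Big(\sum_{b=1}^LP_b(A_b)-Lc\Big).
\]
Here $P_b(A_b)$ is $\sqrt L$ times a sum of $s$ coordinates, so $f$ is linear and
\[
\|f\|^2=1+4L^4\eps^2(s+1)\le1+6sL^4\eps^2\le4.
\]
The bracket is nonpositive at every data point, so $f\le0$ on level $0$. At a point of positive level that does not match $A$, the bracket is at most $-1/2$ and $h\le L\eps$, so again $f\le0$. Finally, $f(x_A)=L\eps$. By \eqref{eq:sep}, $\res(x_A,U)\ge L\eps/3$. \qed

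\end{document}
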